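# Bias-corrected gradient synchronization for noise-free functional data, with sampling thresholds for root-$n$ inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient synchronization measures how long two random curves move in the same direction, and its fluctuation counts the switches between agreement and disagreement. Chen et al. (2024) estimated the population means of both from $n$ subjects recorded without noise. Their normal limits require the number $J$ of measurements per subject to grow faster than $n^{1/2}$. We construct bias-corrected estimators that have the same limits, when the limiting variances are positive and finite, with far fewer measurements. Suppose first that the observation times form subject-specific Poisson processes, independent of the curves, with intensity of order $J\le n$. For continuously differentiable curves with a finite expected number of stationary points, $J\gg n^{1/6}(\log n)^{-1/3}$ then suffices for gradient synchronization. For constant intensity we find the minimax rate and show that this condition, including the logarithm, is necessary for uniform asymptotic normality. For the fluctuation, $J\gg n^{3/8}$ suffices under a restriction on the clustering of stationary points. This exponent is optimal, although a logarithmic gap remains. On a common grid, the order $n^{1/2}$ cannot be lowered under these assumptions. However, a mesh of $o(n^{-1/(2p)})$ is enough for curves that have $p+1\ge3$ continuous derivatives, obey a small-ball condition and share no stationary point.

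**Keywords:** bias correction, concordance, functional data analysis, irregular design, minimax rate, zero crossings

## 1 Introduction

Studies that follow several processes on each subject produce samples of multivariate curves, and a first question about such data is how the components are related. Functional data analysis offers several answers, among them functional canonical correlation (Leurgans et al., 1993) and dynamical correlation (Dubin & Müller, 2005). Motivated by brain connectivity, Chen et al. (2024) introduced two measures that depend only on the directions in which the curves move. *Gradient synchronization* (GS) is the time average of the sign of the product of the two derivatives, and *gradient synchronization fluctuation* (GSF) is the number of changes of that sign. Their population means are abbreviated pGS and pGSF.

Chen et al. (2024, Theorems 2 and 3) replaced derivatives by difference quotients on a common grid. They obtained normal limits centred at the pGS and pGSF when the mesh is $o(n^{-1/2})$, where $n$ is the number of subjects. The mesh condition controls a discretization bias that can be large: in their simulation with 200 time points, the estimator of the pGSF has mean 77.5 while the target is 130.7. They left bias correction as an open problem.

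We give corrections for noise-free data under two designs. Our main results concern subject-specific Poisson times that are independent of the curves, a model for irregular longitudinal records. These results need only one derivative of the curves. Some subjects are by chance measured at very close times, and pooling these occasions reveals how much the coarser records miss. On a common grid there are no such occasions, and the order $n^{1/2}$ cannot be lowered without further assumptions. There we remove the bias by using higher smoothness. Table 1 lists the resulting requirements, and we prove that each exponent in it is optimal.

**Table 1.** Order that the number of measurements per subject should exceed for asymptotic normality. Conditions (B1)–(B5) are stated in Sections 2 and 3.

| Design | Conditions on the curves | pGS | pGSF |
|---|---|---|---|
| Common equispaced grid | As in Chen et al. (2024) | $n^{1/2}$ | $n^{1/2}$ |
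| Poisson times | (B1), with (B2) for pGS and (B3) for pGSF | $n^{1/6}(\log n)^{-1/3}$ | $n^{3/8}$ |
| Common equispaced grid | (B5), and no shared stationary point for pGSF | $n^{1/(2p)}$ | $n^{1/(2p)}$ |

Several earlier ideas enter the construction. Cai and Yuan (2011) showed that common and independent designs lead to different minimax rates for the mean function. Correcting a crude average with accurate measurements on a subsample is the principle of two-phase sampling (Neyman, 1938), and telescoping over resolutions is familiar from multilevel Monte Carlo (Giles, 2008). Our logarithmic gain has the same origin as the rate $(n\log n)^{-1/3}$ in interval censoring, where observations separated by gaps of many sizes are combined (Birgé, 1999; Groeneboom & Ketelaars, 2011). Mean numbers of crossings have also been estimated from trajectories on a common grid by Azaïs and Genadot (2017), who insert density estimates into Kac–Rice formulas. Our results for Poisson times assume no such densities.

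Section 2 contains the targets and the estimators, and Section 3 the limit theorems and lower bounds. Scope and limitations are discussed in Section 4. All proofs are in Section S1.

## 2 Gradient synchronization

### 2.1 Targets and regularity conditions

Let $(X,Y)$ be a pair of random functions on $[0,1]$, not necessarily centred, and fix a finite constant $L$. Write $N_{X'}$ and $N_{Y'}$ for the numbers of zeros of the derivatives in $(0,1)$. The first two conditions are Assumptions (A1) and (A3) of Chen et al. (2024).

(B1) Almost surely, $X,Y\in C^1([0,1])$.

(B2) $\mathbb E(N_{X'})\le L$ and $\mathbb E(N_{Y'})\le L$.

**Definition 1** (Chen et al., 2024) With $S_{XY}(t)=\operatorname{sign}\{X'(t)Y'(t)\}$, the GS and the GSF are
$$R=\int_0^1S_{XY}(t)\,\mathrm dt,\qquad Z=\#\{t\in(0,1)\mid S_{XY}(t^-)S_{XY}(t^+)=-1\}.$$
The pGS is $\rho=\mathbb E(R)$ and the pGSF is $\zeta=\mathbb E(Z)$.

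A very short reversal of direction hardly affects $R$ but adds two to $Z$. To estimate $\zeta$, such reversals must be limited. Let $N^*_{X'}(u)$ count the zeros of $X'$ in $(0,1)$ that lie within distance $u$ of another zero or of $\{0,1\}$.

(B3) Almost surely, $X'$ and $Y'$ have no common zero in $(0,1)$. Moreover, $\mathbb E\{N^*_{X'}(u)\}\le Lu$ and $\mathbb E\{N^*_{Y'}(u)\}\le Lu$ for all $u>0$.

Taking $u=1$ shows that (B3) implies (B2). The first part of (B3) is Assumption (A5) of Chen et al. (2024). Their Assumption (A6)(a) bounds the probability of $k$ zeros in an interval $I$ by $C|I|^k$, for $k\ge1$ in the end cells of the grid and for $k\ge2$ in pairs of adjacent cells. If this holds on all fine equispaced grids, summing over $k$ and over cells of length of order $u$ gives the second part of (B3).

Under (B3) we have $Z=Z_X+Z_Y$, where $Z_X$ and $Z_Y$ count the sign changes of $X'$ and $Y'$. Let $\mathcal P_\rho$ be the class of laws satisfying (B1) and (B2), and $\mathcal P_\zeta$ the class satisfying (B1) and (B3).

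The sample consists of independent copies $(X_i,Y_i)$, $i\in[n]=\{1,\dots,n\}$, with $n\ge50$. Their GS and GSF are $R_i$ and $Z_i$, with unobservable averages $\bar R$ and $\bar Z$. Both curves of subject $i$ are recorded without error at times $t_{i0}<t_{i1}<\cdots$. Put
$$s_i(u,v)=\operatorname{sign}[\{X_i(v)-X_i(u)\}\{Y_i(v)-Y_i(u)\}],\qquad \widehat R_i=\sum_j(t_{ij}-t_{i,j-1})\,s_i(t_{i,j-1},t_{ij}).$$
Let $\widehat Z_i$ be the number of sign changes among the successive non-zero increments of $X_i$, plus the same number for $Y_i$. We use these uncorrected quantities only through their sample standard deviations, $\widehat\sigma_R$ and $\widehat\sigma_Z$.

### 2.2 Estimation from irregular times

We model irregular times as follows, with a constant $\kappa\ge1$ and a known number $J=J_n\in[1,n]$.

(B4) The sets of observation times are i.i.d. Poisson processes on $[0,1]$, independent of the curves. Their intensity function takes values in $[J/\kappa,\kappa J]$ and is otherwise unknown.

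Given an integer $K$, put $h=1/K$ and form the bins $I_k=((k-1)h,kh]$. Subject $i$ *occupies* $I_k$ if it has an observation time there, and $U_{ik}$ is then the first such time. For $\mathcal A\subseteq[n]$, let $\operatorname{ave}(x_k;\mathcal A)$ be the average of $x_{ik}$ over $i\in\mathcal A$, with value zero if $\mathcal A$ is empty.

To estimate the pGS, let $m$ be the largest integer with $4^m\le(n\log n)^{1/3}$, and set $K=4^{m+1}\lceil J\rceil$ and $q=4^m+2$. For $K/2<k\le K$ and $m<j\le2m$, define three nested sets of subjects.

- $\mathcal A_{kj}$ contains those whose last occupied bin before $I_{k-1}$ is $I_{k-1-l}$ for some $2^{j-1}<l\le2^j$.
- $\mathcal B_{kj}$ contains the members of $\mathcal A_{kj}$ that occupy $I_{k-1}$.
- $\mathcal C_{kj}$ contains the members of $\mathcal B_{kj}$ that occupy $I_k$.

We approximate the synchronization on $I_k$ at three resolutions. The coarse sign $P_{ik}$ is $s_i$ evaluated at the last two observation times in $[0,(k-q)h]$, or zero if there are fewer than two. The intermediate sign $Q_{ik}$ is $s_i$ evaluated at $U_{i,k-1}$ and the observation time preceding it. The fine sign is $F_{ik}=s_i(U_{i,k-1},U_{ik})$. The contribution of $[1/2,1]$ to $\rho$ is estimated by
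$$\widetilde\rho_+=\frac hm\sum_{k=K/2+1}^K\ \sum_{j=m+1}^{2m}\bigl\{\operatorname{ave}(P_k;[n])+\operatorname{ave}(Q_k-P_k;\mathcal B_{kj})+\operatorname{ave}(F_k-Q_k;\mathcal C_{kj})\bigr\}.\tag{1}$$
Let $\widetilde\rho_-$ be the same statistic after the time reversal $t\mapsto1-t$. Our estimator is $\widetilde\rho=\widetilde\rho_++\widetilde\rho_-$.

To estimate the pGSF, take instead $K=\lceil(nJ^4)^{1/5}\rceil$ and treat the two curves separately. Let $g_{ik}$ be the sign of the increment of $X_i$ between its last two observation times in $[0,(k-3)h]$, or zero if there are fewer than two. Let $f_{ik}=\operatorname{sign}\{X_i(U_{ik})-X_i(U_{i,k-1})\}$. For $3\le k\le K$, let $\mathcal D_k$ contain the subjects that occupy all of $I_{k-2}$, $I_{k-1}$ and $I_k$. For these subjects define
$$2\xi_{ik}=|f_{ik}-f_{i,k-1}|-|g_{ik}-g_{i,k-1}|+|f_{i,k-1}-g_{i,k-1}|-|f_{ik}-g_{ik}|\,\mathbf 1\{k<K\}.\tag{2}$$
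Then put
$$\widetilde\zeta_X=\frac1{2n}\sum_{i=1}^n\sum_{k=3}^K|g_{ik}-g_{i,k-1}|-\frac12+\sum_{k=3}^K\operatorname{ave}(\xi_k;\mathcal D_k),\qquad\widetilde\zeta=\widetilde\zeta_X+\widetilde\zeta_Y,\tag{3}$$
where $\widetilde\zeta_Y$ is obtained in the same way from the $Y_i$.

The coarse and fine signs register a turning point at different times, so the first two terms of (2) do not cancel. The last two terms telescope, and they make $\xi_{ik}$ vanish around every well-isolated turning point. This keeps the variance of the correction small.

### 2.3 Estimation on a common grid

Suppose now that all subjects share a deterministic grid $0=t_0<\dots<t_J=1$ with mesh $\delta=\max_j(t_j-t_{j-1})$. Fix an integer $p\ge2$, and take $K=\lceil1/\delta\rceil$ and $h=1/K$. For $0\le k\le K$, let $\Pi_{ik}$ be the polynomial of degree at most $p$ that interpolates $X_i$ at the $p+1$ grid points nearest to $kh$. Estimate the derivative by
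$$\check X_i'(t)=\sum_{k=0}^K\max(1-|t/h-k|,0)\,\Pi_{ik}'(t),\tag{4}$$
and define $\check Y_i'$ likewise. Let $\check Z_i$ be the number of isolated zeros of $\check X_i'$ in $(0,1)$ plus that of $\check Y_i'$. The estimators are
$$\check\rho=\frac1n\sum_{i=1}^n\int_0^1\operatorname{sign}\{\check X_i'(t)\check Y_i'(t)\}\,\mathrm dt,\qquad\check\zeta=\frac1n\sum_{i=1}^n\check Z_i.$$

## 3 Asymptotic properties

Below, $c$ and $C$ are positive constants that depend at most on $L$, $\kappa$ and $p$. We first consider the pGS under irregular sampling.

**Theorem 1** Suppose that (B1), (B2) and (B4) hold.

(a) We have $\mathbb E|\widetilde\rho-\bar R|\le CJ^{-1}(n\log n)^{-1/3}$.

(b) If $\operatorname{var}(R)>0$ and
$$J\,n^{-1/6}(\log n)^{1/3}\to\infty,\tag{5}$$
then $\sqrt n(\widetilde\rho-\rho)/\widehat\sigma_R$ converges in distribution to $N(0,1)$. For each $v>0$, the convergence in Kolmogorov distance is uniform over the laws in $\mathcal P_\rho$ with $\operatorname{var}(R)\ge v$.

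The corresponding result for the pGSF is as follows.

**Theorem 2** Suppose that (B1), (B3) and (B4) hold.

(a) We have $\mathbb E|\widetilde\zeta-\bar Z|\le C(nJ^4)^{-1/5}$.

(b) If $0<\operatorname{var}(Z)<\infty$ and $Jn^{-3/8}\to\infty$, then $\sqrt n(\widetilde\zeta-\zeta)/\widehat\sigma_Z$ converges in distribution to $N(0,1)$.

In both theorems the limiting variance is that of the average based on fully observed curves. Parts (a) also show that both estimators are consistent when $J$ stays bounded.

Next we bound what any estimator can achieve. Infima run over all estimators $T$, which may use the recorded values as well as the signs of their increments.

**Theorem 3** Suppose that (B4) holds with constant intensity $J$, and let $L\ge4$.

(a) For all large $n$, uniformly in $1\le J\le n$,
$$\inf_T\sup_{\mathcal P_\rho}\mathbb E|T-\rho|\asymp n^{-1/2}+J^{-1}(n\log n)^{-1/3}.$$

(b) Suppose that, for some estimators $T_n$, the variables $\sqrt n(T_n-\rho)/\operatorname{var}(R)^{1/2}$ converge to $N(0,1)$ in Kolmogorov distance, uniformly over the laws in $\mathcal P_\rho$ with $\operatorname{var}(R)\ge1/4$. Then (5) holds.

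(c) For all large $n$, uniformly in $1\le J\le n$,
$$\inf_T\sup_{\mathcal P_\zeta}\mathbb E|T-\zeta|\ge c\bigl\{n^{-1/2}+(nJ^4\log^2n)^{-1/5}\bigr\}.$$
This remains true if the supremum is restricted to laws with $Z\le2$.

By part (c), uniform root-$n$ estimation of $\zeta$ requires $J$ to be at least of order $n^{3/8}(\log n)^{-1/2}$. The exponent in Theorem 2(b) is therefore optimal.

For common grids we use the following condition, with $p\ge2$ as in Section 2.3.

(B5) Almost surely $X\in C^{p+1}([0,1])$, and there is a positive finite random variable $H\ge\max_{2\le r\le p+1}\|X^{(r)}\|_\infty$ such that
$$\mathbb P\{|X'(t)|\le uH,\ |X''(t)|\le vH\}\le Luv\qquad(t\in[0,1],\ 0<u,v\le1).$$
The same holds for $Y$, with its own $H$.

Condition (B5) holds for some $L$ if each curve is a Gaussian process with $C^{p+1}$ paths whose first two derivatives are jointly non-degenerate at every $t\in[0,1]$; see Section S1.5.

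**Theorem 4** Consider a common grid with mesh $\delta$.

(a) If $L\ge4$, then $\inf_T\sup_{\mathcal P_\rho}\mathbb E|T-\rho|\ge c\delta$ and $\inf_T\sup_{\mathcal P_\zeta}\mathbb E|T-\zeta|\ge c\delta$.

(b) If (B5) holds and $\delta\le c$, then $\mathbb E|\check\rho-\bar R|\le C\delta^p$. If also $\delta=o(n^{-1/(2p)})$ and $\operatorname{var}(R)>0$, then $\sqrt n(\check\rho-\rho)/\widehat\sigma_R$ converges in distribution to $N(0,1)$.

(c) If (B5) holds, $\delta\le c$, and almost surely $X'$ and $Y'$ have no common zero, then $\mathbb E|\check\zeta-\bar Z|\le C\delta^p$. If also $\delta=o(n^{-1/(2p)})$ and $0<\operatorname{var}(Z)<\infty$, then $\sqrt n(\check\zeta-\zeta)/\widehat\sigma_Z$ converges in distribution to $N(0,1)$.

(d) If the grid is equispaced and $L\ge32$, the minimax mean absolute errors for $\rho$ and $\zeta$ over the laws in (c) are at least $c\delta^p$.

## 4 Discussion

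### 4.1 The role of the design

Theorems 1, 2 and 4(a) concern the same classes of curves, so the fall from $n^{1/2}$ is made possible by irregular sampling alone. For signals recorded on a shared clock, as in functional magnetic resonance imaging, Theorem 4 is the relevant result.

The normal limits in Theorems 1 and 2 extend to designs with exactly $J\le n$ i.i.d. times per subject, drawn independently of the curves from a density bounded away from zero and infinity. One retains a random subset of each subject's times, of size Poisson$(J/2)$. This is feasible for all subjects outside an event of probability at most $ne^{-cJ}$, and it produces a design satisfying (B4).

### 4.2 Limitations

We have not closed the factor $(\log n)^{2/5}$ between Theorems 2(a) and 3(c). Measurement error, and observation times that depend on the curves, are not covered. Finally, the tuning constants in (1) were chosen to keep the proof short, and we make no claim about performance in small samples.

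## S1 Proofs

### S1.1 Auxiliary results

Under (B4), let $\mathcal F_k$ be generated by all the curves and all observation times in $[0,kh]$. Since $(1+x)e^{-x}\le2e^{-x/2}$, for $a\ge0$ and $b\le1$ we have
$$\mathbb P\{\text{subject 1 has fewer than two times in }(a,b]\}\le2e^{-cJ(b-a)}.\tag{S1}$$
The bound is trivially true when $b\le a$.

**Lemma S1** Assume (B4) and fix an integer $d\ge1$. Let $k$ range over a subset of $\{d,\dots,K\}$ and $j$ over a finite set. Let sets $\mathcal V_{kj}\subseteq\mathcal U_{kj}\subseteq[n]$ and bounded variables $x_{ik}$ be defined by the same rules for all subjects. Suppose that:

1. membership of $i$ in $\mathcal U_{kj}$ depends only on its times in $[0,(k-d)h]$, and for each $k$ these sets are disjoint;
2. $\mathcal V_{kj}$ consists of the members of $\mathcal U_{kj}$ whose times in $((k-d)h,kh]$ satisfy a prescribed condition;
3. $x_{ik}$ depends only on the curves of subject $i$ and its times in $[0,kh]$.

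For $i\in\mathcal U_{kj}$ put $\bar x_{ik}=\mathbb E(x_{ik}\mid\mathcal F_{k-d},\,i\in\mathcal V_{kj})$. Let $\nu_{kj}=\mathbb E(\#\mathcal V_{kj})>0$ and
$$\Delta_{kj}=\mathbf 1\{\#\mathcal V_{kj}\ge\nu_{kj}/2\}\,\{\operatorname{ave}(x_k;\mathcal V_{kj})-\operatorname{ave}(\bar x_k;\mathcal U_{kj})\}.$$
Then
$$\mathbb E\Bigl(\sum_{k,j}\Delta_{kj}\Bigr)^2\le2d\sum_{k,j}\nu_{kj}^{-1}\,\mathbb E(x_{1k}^2\mid1\in\mathcal V_{kj}).$$

*Proof.* Condition on $\mathcal F_{k-d}$ and on $\#\mathcal V_{kj}=v\ge1$. Then $\mathcal V_{kj}$ is a simple random sample without replacement from $\mathcal U_{kj}$. Given this sample, the $x_{ik}$ of its members are independent with means $\bar x_{ik}$. The difference of averages thus has conditional mean zero. Adding the two components of variance, its conditional variance is at most $v^{-1}\operatorname{ave}(y_k;\mathcal U_{kj})$, where $y_{ik}=\mathbb E(x_{ik}^2\mid\mathcal F_{k-d},\,i\in\mathcal V_{kj})$.

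Subjects are i.i.d., and the condition in item 2 is independent of $\mathcal F_{k-d}$. Hence $\mathbb E\operatorname{ave}(y_k;\mathcal U_{kj})\le\mathbb E(x_{1k}^2\mid1\in\mathcal V_{kj})$, and so
$$\mathbb E(\Delta_{kj}\mid\mathcal F_{k-d})=0,\qquad\mathbb E\Delta_{kj}^2\le2\nu_{kj}^{-1}\mathbb E(x_{1k}^2\mid1\in\mathcal V_{kj}).$$
Given $\mathcal F_{k-d}$, the $\Delta_{kj}$ with different $j$ involve disjoint sets of subjects and are independent. Each is $\mathcal F_k$-measurable. All terms whose $k$ lies in one residue class modulo $d$ are therefore orthogonal. The Cauchy–Schwarz inequality over the $d$ classes completes the proof. ∎

**Lemma S2** Let $X\in C^1([0,1])$ with $N_{X'}<\infty$. Take finitely many points that divide $[0,1]$ into intervals of length at most $w$. The number of sign changes among the non-zero increments of $X$ between successive points lies between $Z_X-N^*_{X'}(4w)$ and $Z_X$.

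*Proof.* The upper bound follows from the mean value theorem. Let $z$ be a sign change of $X'$ that is not counted in $N^*_{X'}(4w)$. Each of $[z-2w,z]$ and $[z,z+2w]$ contains two successive points, and the corresponding increments have opposite signs. The intervals $[z-2w,z+2w]$ for different such $z$ are disjoint, which gives the lower bound. ∎

### S1.2 Proof of Theorem 1

(a) Write $\epsilon=4^{-m}$. Then
$$Jh\asymp\epsilon,\qquad q\asymp\epsilon^{-1},\qquad(n\epsilon^3)^{-1}\asymp m,\qquad h\asymp J^{-1}(n\log n)^{-1/3}.$$
Let $S_{ik}=h^{-1}\int_{I_k}S_{X_iY_i}(t)\,\mathrm dt$. The assumptions are invariant under time reversal, so it suffices to prove
$$\mathbb E\Bigl|\widetilde\rho_+-h\sum_{k>K/2}\operatorname{ave}(S_k;[n])\Bigr|\le Ch.\tag{S2}$$
By linearity, the difference in (S2) equals $(h/m)(\Sigma_0+\Sigma_1+\Sigma_2+\Sigma_3)$, where
$$\begin{aligned}
\Sigma_0&=\sum_{k,j}\operatorname{ave}(F_k-S_k;\mathcal C_{kj}),\\
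\Sigma_1&=\sum_{k,j}\{\operatorname{ave}(S_k-Q_k;\mathcal C_{kj})-\operatorname{ave}(S_k-Q_k;\mathcal B_{kj})\},\\
\Sigma_2&=\sum_{k,j}\{\operatorname{ave}(S_k-P_k;\mathcal B_{kj})-\operatorname{ave}(S_k-P_k;\mathcal A_{kj})\},\\
\Sigma_3&=\sum_{k,j}\{\operatorname{ave}(S_k-P_k;\mathcal A_{kj})-\operatorname{ave}(S_k-P_k;[n])\}.
\end{aligned}$$

*Sizes of the subsamples.* A subject belongs to $\mathcal A_{kj}$ when one block of $2^{j-1}$ bins is empty and the preceding block of the same length is not. Since $2^jJh\le1$,
$$\mathbb E\#\mathcal A_{kj}\ge cn2^j\epsilon,\qquad\mathbb E\#\mathcal B_{kj}\ge cn2^j\epsilon^2,\qquad\mathbb E\#\mathcal C_{kj}\ge cn2^j\epsilon^3.\tag{S3}$$
Because $j>m$, all these means exceed $cn^{1/7}$. There are at most $Cn^2$ sets. By Chernoff's inequality, all have at least half their expected size outside an event of probability at most $Cn^2\exp(-cn^{1/7})$. Also $(h/m)\Sigma_r$ is bounded and $h\ge cn^{-2}$. We may therefore insert the indicators of Lemma S1 into $\Sigma_1,\Sigma_2,\Sigma_3$ at a cost of at most $Ch$ in (S2). We do so without changing notation.

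*Sizes of the residuals.* Let $\mathcal Z$ be the zero set of $X_1'Y_1'$ in $(0,1)$. It is independent of the observation times, and $\mathbb E\#\mathcal Z\le2L$. On an interval that avoids $\mathcal Z$, the function $S_{X_1Y_1}$ is constant and equals $s_1(u,v)$ for all $u<v$ in the interval.

Thus $F_{1k}\ne S_{1k}$ only if $\mathcal Z$ meets $I_{k-1}\cup I_k$. As $\mathcal C_{kj}$ is independent of the curves, summing over $k$ and $j$ gives $\mathbb E|\Sigma_0|\le Cm$.

If $1\in\mathcal C_{kj}$, then $Q_{1k}\ne S_{1k}$ only if $\mathcal Z$ meets $I_{k-1-2^j}\cup\dots\cup I_k$. Hence
$$\sum_k\mathbb E\{(S_{1k}-Q_{1k})^2\mid1\in\mathcal C_{kj}\}\le C2^j.\tag{S4}$$

Suppose that $P_{1k}\ne S_{1k}$, and let $z$ be the largest point of $\mathcal Z\cup\{0\}$ not exceeding $kh$. Then $(z,(k-q)h]$ contains fewer than two times. By (S1) and $Jqh\le1$,
$$\sum_k\mathbb E(S_{1k}-P_{1k})^2\le C\,\mathbb E\sum_{z\in\mathcal Z\cup\{0\}}\ \sum_{k:\,kh\ge z}e^{-cJ(kh-z)}\le C/\epsilon.\tag{S5}$$
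Membership of $\mathcal A_{kj}$ and $\mathcal B_{kj}$ depends only on times after $(k-q)h$. Conditioning on it leaves (S5) unchanged.

*Conclusion.* We apply Lemma S1 three times, and each time $\bar x=x$. For $\Sigma_1$ take $d=1$, and for $\Sigma_2$ take $d=2$. Then (S3)–(S5) give
$$\mathbb E\Sigma_1^2\le C\sum_j\frac{2^j}{n2^j\epsilon^3}\le Cm^2,\qquad\mathbb E\Sigma_2^2\le C\sum_j\frac1{n2^j\epsilon^3}\le Cm2^{-m}.$$
For $\Sigma_3$, apply the lemma to each $j$ separately with $d=q$. By Minkowski's inequality,
$$(\mathbb E\Sigma_3^2)^{1/2}\le C\sum_j\Bigl(\frac q{n2^j\epsilon^2}\Bigr)^{1/2}\le C(m2^{-m})^{1/2}.$$
So $\mathbb E|\Sigma_r|\le Cm$ for each $r$, which proves (S2).

(b) By (a) and (5), $\sqrt n\,\mathbb E|\widetilde\rho-\bar R|\to0$ uniformly. The times of subject 1 cut $[0,1]$ into pieces, and $|\widehat R_1-R_1|$ is at most twice the total length of the pieces that meet $\mathcal Z\cup\{0,1\}$. The piece containing a fixed point has mean length at most $2\kappa/J$, so $\mathbb E|\widehat R_1-R_1|\le C/J\to0$. Both variables are bounded by one. Hence $\widehat\sigma_R^2-\operatorname{var}(R)\to0$ in probability, uniformly. The Berry–Esseen theorem for $\bar R$ and Slutsky's argument finish the proof. ∎

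### S1.3 Proof of Theorem 2

(a) It suffices to treat $X$. Here $h\asymp(nJ^4)^{-1/5}$, and $Jh\le1$ because $J\le n$.

Introduce auxiliary times $U^*_{ik}$ that are independent of each other and of $\mathcal F_K$, where $U^*_{ik}$ has the law of $U_{ik}$ given that $I_k$ is occupied. Define $f^*_{ik}$ and $\xi^*_{ik}$ for all subjects by using $U^*$ in place of $U$, keeping the observed $g_{ik}$. The curves are piecewise strictly monotone and the times have continuous distributions, so almost surely no increment is zero. Since $g_{i,k-1}$ and $g_{ik}$ are $\mathcal F_{k-3}$-measurable,
$$\bar\xi_{ik}:=\mathbb E(\xi_{ik}\mid\mathcal F_{k-3},\,i\in\mathcal D_k)=\mathbb E(\xi^*_{ik}\mid\mathcal F_K),\qquad\mathbb E(\xi_{1k}^2\mid1\in\mathcal D_k)=\mathbb E(\xi_{1k}^{*2}).$$

Let $Z_i^*=\frac12\sum_{k=3}^K|f^*_{ik}-f^*_{i,k-1}|$. Summing (2) and using $|f^*_{i2}-g_{i2}|=1$ gives
$$Z_i^*=\frac12\sum_{k=3}^K|g_{ik}-g_{i,k-1}|-\frac12+\sum_{k=3}^K\xi^*_{ik}.$$
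Consequently,
$$\widetilde\zeta_X=\frac1n\sum_i\mathbb E(Z_i^*\mid\mathcal F_K)+\sum_k\{\operatorname{ave}(\xi_k;\mathcal D_k)-\operatorname{ave}(\bar\xi_k;[n])\}.\tag{S6}$$
By Lemma S2 with $w=2h$ and (B3), the first term differs from $n^{-1}\sum_iZ_{X_i}$ by at most $8Lh$ in mean absolute value.

For the second term we show that
$$\sum_k\mathbb E(\xi_{1k}^{*2})\le C/J.\tag{S7}$$
Drop the subject index. Put $G(x,y,w)=|x-y|+|y-w|-|x-w|$, which vanishes when $y\in\{x,w\}$. Then
$$2\xi_k^*=G(g_{k-1},f^*_{k-1},f^*_k)-G(g_{k-1},g_k,f^*_k)+|f^*_K-g_K|\,\mathbf 1\{k=K\}.$$
Let $\mathcal Z_X$ be the zero set of $X'$ in $(0,1)$. For $z\in\mathcal Z_X\cup\{1\}$, let $a(z)$ be the largest point of $\mathcal Z_X\cup\{0\}$ below $z$. Let $E_k(z)$ be the event that $(a(z),(k-4)h]$ contains fewer than two observation times. By (S1),
$$\mathbb P\{E_k(z)\mid X\}\le Ce^{-cJ\{kh-a(z)\}}.$$
We examine the three terms of $2\xi_k^*$ in turn.

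*First term.* If it is non-zero, then $f^*_{k-1}=-f^*_k$ and $g_{k-1}\in\{0,f_k^*\}$. By the mean value theorem, there is a zero $z\in I_{k-2}\cup I_{k-1}\cup I_k$ between two points at which $X'$ has the signs $f^*_{k-1}$ and $f^*_k$. If $g_{k-1}=0$, then $E_k(z)$ holds trivially. Otherwise there is an earlier zero to the right of the first of the two times that define $g_{k-1}$, and $E_k(z)$ again holds. Each zero arises in this way for at most three values of $k$.

*Second term.* If it is non-zero, then $g_k\ne g_{k-1}$, so $I_{k-3}$ is occupied and $g_k\ne0$. Also $f_k^*=-g_k$ and $g_{k-1}\in\{0,-g_k\}$. The intervals that define $g_{k-1}$ (if it is non-zero), $g_k$ and $f_k^*$ do not overlap and occur in this order. The same argument gives a zero $z\le kh$ for which $E_k(z)$ holds. Given $X$, occupation of $I_{k-3}$ is independent of $E_k(z)$ and has probability at most $\kappa Jh$. For each $z$, the joint probabilities therefore sum to at most
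$$CJh\sum_{k:\,kh\ge z}e^{-cJ\{kh-a(z)\}}\le Ce^{-cJ\{z-a(z)\}}.$$

*Third term.* If $E_K(1)$ fails, then $g_K$ and $f^*_K$ are both computed to the right of every zero, so they agree.

Combining the three cases, and using that $\xi_k^*$ is bounded, we obtain
$$\sum_k\mathbb E(\xi_k^{*2})\le C\,\mathbb E\sum_{z\in\mathcal Z_X\cup\{1\}}e^{-cJ\{z-a(z)\}}=C\int_0^\infty cJe^{-cJu}\,\mathbb E\#\{z:z-a(z)\le u\}\,\mathrm du.$$
The count in the integral is at most $2N^*_{X'}(u)+\mathbf 1\{u\ge1\}$, whose mean is at most $(2L+1)u$. This proves (S7).

Now $\mathbb E\#\mathcal D_k\ge cn(Jh)^3\ge cn^{2/5}$. By Chernoff's inequality, inserting the indicators of Lemma S1 into (S6) costs at most $CK\exp(-cn^{2/5})\le Ch$ in mean. Apply the lemma with $d=3$, a single $j$, $\mathcal U=[n]$ and $\mathcal V=\mathcal D_k$. By (S7), the resulting sum has second moment at most $C/(nJ^4h^3)\le Ch^2$. This proves (a).

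(b) By (a), $\sqrt n(\widetilde\zeta-\bar Z)\to0$ in probability. Lemma S2 gives $0\le\widehat Z_1\le Z_1$, with equality on the right once the largest gap between times is small enough. This gap tends to zero in probability, so $\mathbb E(\widehat Z_1-Z_1)^2\to0$ by dominated convergence. Hence $\widehat\sigma_Z^2\to\operatorname{var}(Z)$ in probability, and the central limit theorem for $\bar Z$ gives the result. ∎

### S1.4 Proof of Theorem 3

We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). If two laws of the data are within total variation distance $1/2$ and their targets differ by $\Delta$, every estimator has mean absolute error at least $\Delta/4$ under one of them. If the laws for one subject have chi-squared divergence $\chi^2$, the total variation distance for $n$ subjects is at most $\frac12(e^{n\chi^2}-1)^{1/2}$.

For the terms $n^{-1/2}$, take $Y(t)=t$ and let $X(t)$ be either $t$ or $(t-1/2)^2$. Then $(R,Z)$ is $(1,0)$ or $(0,1)$. Give the second curve probability $1/2$ under one hypothesis and $1/2+1/(4\sqrt n)$ under the other. Both laws satisfy (B3), and $\chi^2\le1/(4n)$.

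For the remaining terms, we hide a short decreasing stretch among longer ones. Heavy-tailed rises prevent the recorded values from revealing its length.

*Step 1: the curves.* Fix an integer $M\ge2$ and put $K=6M\lceil J\rceil$ and $h=1/K$. Then $Jh\le1/M$ and $Mh\le1/6$. Call $I_k$ *central* if $K/3<k\le2K/3$. A *dip* is a union of at most $M$ consecutive bins, at least one of which is central. Every dip lies in $[1/6,5/6]$, and there are at most $K$ dips of each length.

Let $W_0,\dots,W_{K-1}$ be i.i.d. with density $\varphi_1$, where
$$\varphi_r(x)=r(2\pi x^3)^{-1/2}e^{-r^2/(2x)},\qquad x>0,$$
is the density of the first passage time of Brownian motion to level $r$. A sum of $r$ of these variables has density $\varphi_r$. The formula shows that
$$\varphi_s\ge(s/r)\varphi_r\qquad(0<s\le r).\tag{S8}$$

Let $D$ be a dip or the empty set, chosen independently of the $W_k$. For a small $\eta>0$, start from the function
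$$t\mapsto\sum_{0\le k<K:\ kh\le t,\ kh\notin\operatorname{int}D}W_k+\eta\int_0^t\{1-2\cdot\mathbf 1_D(s)\}\,\mathrm ds.$$
Modify it within distance $\eta$ of its jumps in $(0,1)$ to obtain a $C^1$ function $X$ whose derivative is negative in the interior of $D$, zero at the two ends of $D$, and positive elsewhere. This can be done measurably with a piecewise linear derivative. Let $Y(t)=\varepsilon t$, where $\varepsilon$ is an independent sign with $\mathbb P(\varepsilon=1)=3/4$. Then
$$R=\varepsilon(1-2|D|),\qquad Z=2\cdot\mathbf 1\{D\ne\emptyset\},\qquad\operatorname{var}(R)\ge\tfrac34\bigl(\tfrac23\bigr)^2=\tfrac13.$$
Every such law lies in $\mathcal P_\rho$.

Under hypothesis 0, each dip of $\ell$ bins has probability $\pi_\ell$, where $\pi_\ell$ is non-increasing and $K\sum_{\ell\le M}\pi_\ell\le1/2$. The remaining mass is on $\emptyset$. Under hypothesis 1, a mass $\theta\le h$ is moved from $\emptyset$ to each of the $K/3$ central bins.

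*Step 2: an idealized record.* Given the times of a subject, form the following list. Its first entry is the sum of the jumps up to the first time. For each gap between successive times, it has the sum of the jumps in that gap if there are any. Otherwise the slope of the unmodified function is constant on the gap, and the list has its sign. Given the times and $D$, the entries are independent.

Replace each sign by $\pm\eta$ times the length of its gap, and take cumulative sums. This map does not depend on the hypothesis. Unless a time falls in a modified region, the increments of the output agree with those of $X$, except that each sum of jumps is shifted by at most $\eta$. The shifts are determined by the times and $D$. Translation is continuous in $L^1$. By dominated convergence, the total variation distance between the output and the true observations tends to zero as $\eta\to0$, for fixed $n$, $J$ and $M$.

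The sign $\varepsilon$ has the same law under both hypotheses. It therefore suffices to bound the distance between the joint laws of times and records, and then to choose $\eta$ small enough.

*Step 3: the divergence.* Condition on the times, and write $\Lambda_D$ for the law of the record given $D$. Let $\mathcal K$ be the set of central $k$ for which $I_k$ contains at least two times. A dip of one bin removes no jump, so $\Lambda_{I_k}=\Lambda_\emptyset$ for central $k\notin\mathcal K$. For $k\in\mathcal K$, the record under $\Lambda_{I_k}$ has minus signs exactly at the gaps within $I_k$. Thus $\Lambda_\emptyset$ and the $\Lambda_{I_k}$, $k\in\mathcal K$, are mutually singular. The mixtures $\Lambda^0$ and $\Lambda^1$ under the two hypotheses satisfy
$$\Lambda^1-\Lambda^0=\theta\sum_{k\in\mathcal K}(\Lambda_{I_k}-\Lambda_\emptyset).\tag{S9}$$

For central $k$, let $r_-$ and $r_+$ be the distances, in bins, to the nearest occupied bins on the left and right. Truncate them at $M$, and set them to $M$ if there is no such bin. For $k\in\mathcal K$, consider the dips
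$$D=I_{k-a}\cup\dots\cup I_{k+b},\qquad0\le a<r_-/2,\quad0\le b<r_+/2.$$
There are at least $r_-r_+/4$ of them. Each has at most $\max(r_-,r_+)$ bins, and $I_k$ is its only occupied bin. In particular, different $k$ give different dips.

For such a dip, $\Lambda_D$ differs from $\Lambda_{I_k}$ in at most two entries, those that enter and leave $I_k$. Each of the two keeps at least half of its jumps, so (S8) gives $\Lambda_D\ge\Lambda_{I_k}/4$. Hence
$$\Lambda^0\ge\tfrac12\Lambda_\emptyset+\sum_{k\in\mathcal K}w_k\Lambda_{I_k},\qquad w_k=\tfrac1{16}\,r_-r_+\,\pi_{\max(r_-,r_+)}.$$
With (S9) and mutual singularity, this bounds the conditional divergence by $\theta^2\{2(\#\mathcal K)^2+\sum_{k\in\mathcal K}w_k^{-1}\}$.

The events $\{k\in\mathcal K\}$ are independent and have probability at most $M^{-2}$. For each $k$, this event, $r_-$ and $r_+$ are independent. Averaging over the times gives
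$$\chi^2\le\theta^2\Bigl\{2K^2M^{-4}+2KM^{-2}+KM^{-2}\max_k\mathbb E(w_k^{-1})\Bigr\}.\tag{S10}$$
Since $\mathbb P(r_\pm=r)\le Jh\le1/M$ for $r<M$, we also have
$$\mathbb E(r_\pm^{-1})\le CM^{-1}\log M,\qquad\mathbb E(r_\pm^{-1/2})\le CM^{-1/2}.\tag{S11}$$

*Step 4: parts (a) and (b).* Take $\pi_\ell=h/\{4(M\ell)^{1/2}\}$ and $\theta=h$. The targets satisfy $\rho_0-\rho_1=h/3$. Moreover,
$$w_k^{-1}\le64KM^{1/2}\bigl(r_-^{-1/2}r_+^{-1}+r_-^{-1}r_+^{-1/2}\bigr).$$
By (S11), $\mathbb E(w_k^{-1})\le CKM^{-1}\log M$, and (S10) yields $\chi^2\le CM^{-3}\log M$.

Let $M=\lceil A(n\log n)^{1/3}\rceil$ for a large constant $A$. Once $n$ is large enough that $M\le n$, we have $n\chi^2\le CA^{-3}$. For small $\eta$, the two laws of the data are then within total variation distance $CA^{-3/2}$, with $C$ free of $A$. Fixing $A$ gives the lower bound in (a). The upper bound follows from Theorem 1(a) and $\mathbb E|\bar R-\rho|\le n^{-1/2}$.

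For (b), suppose that $J\le Bn^{1/6}(\log n)^{-1/3}$ along a subsequence. Then $\sqrt n(\rho_0-\rho_1)\ge c/(AB)$. Let $\Phi$ be the standard normal distribution function. By uniform asymptotic normality and $\operatorname{var}(R)\le1$, the event $\{T_n\le\rho_0\}$ has probability $1/2+o(1)$ under hypothesis 0, and at least $\Phi\{c/(AB)\}-o(1)$ under hypothesis 1. Hence
$$\Phi\{c/(AB)\}-\tfrac12\le CA^{-3/2},$$
which is false for large $A$.

*Step 5: part (c).* Take $\pi_\ell=\theta=h^2$, so that $\zeta_1-\zeta_0=2h/3$. At most $Ku/h$ dips have length at most $u$, and each has probability at most $2h^2$ under either hypothesis. Dips have length at most $1/6$ and are at distance at least $1/6$ from the boundary. It follows that $\mathbb E\{N^*_{X'}(u)\}\le4u$ for all $u>0$, so both laws lie in $\mathcal P_\zeta$.

By (S11), $\mathbb E(w_k^{-1})\le CK^2M^{-2}\log^2M$. Then (S10) gives
$$\chi^2\le ChM^{-4}\log^2M\le CJ^{-1}M^{-5}\log^2M.$$
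With $M=\lceil A(nJ^{-1}\log^2n)^{1/5}\rceil$ we obtain $n\chi^2\le CA^{-5}$ for large $n$. For a fixed large $A$ we have $h\asymp(nJ^4\log^2n)^{-1/5}$, which proves (c). ∎

### S1.5 Proof of Theorem 4

(a) Take $Y(t)=t$ and $X^0(t)=t$. Let $X^1$ be a $C^1$ function that agrees with $X^0$ outside the interior of a longest grid cell. Choose it so that its derivative is negative on the open middle third of that cell, zero at the ends of this third, and positive elsewhere. The two functions give identical data, and their values of $R$ differ by $2\delta/3$.

For $\zeta$, compare $X=X^0$ with the law that gives probability $\delta/2$ to $X^1$ and the rest to $X^0$. The latter satisfies $\mathbb E\{N^*_{X'}(u)\}\le\delta\,\mathbf 1\{u\ge\delta/3\}\le3u$, and the targets differ by $\delta$.

(b), (c) Drop the subject index. The nodes of $\Pi_k$ lie within distance $(p+1)\delta$ of $kh$. By Rolle's theorem, $(X-\Pi_k)^{(r)}$ has a zero in that neighbourhood for each $r\le p$. Integrating repeatedly from $|(X-\Pi_k)^{(p+1)}|\le H$ gives $|(X-\Pi_k)^{(r)}|\le CH\delta^{p+1-r}$ there.

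The weights in (4) sum to one and have slopes at most $2/\delta$ in absolute value. So $e=\check X'-X'$ is continuous, with $|e|\le CH\delta^p$ everywhere and $|e'|\le CH\delta^{p-1}$ away from the points $kh$. Since $p\ge2$, we may take $w$ to be a large constant multiple of $\delta^{p/2}$ and obtain
$$|e|<Hw^2,\qquad|e'|<Hw,\qquad w\le Ch.$$
For small $\delta$ we also have $w\le1/4$.

Outside $\Omega=\{t:|X'(t)|\le Hw^2\}$, the functions $X'$ and $\check X'$ have the same non-zero sign. By (B5) with $v=1$, the mean Lebesgue measure of $\Omega$ is at most $Lw^2$. The same holds for $Y$, which proves the bound in (b).

For (c), call $t$ *flat* if $|X'(t)|\le Hw^2$ and $|X''(t)|<3Hw$. Since $|X'''|\le H$, every point within distance $w$ of a flat point belongs to
$$\Omega_1=\{t:|X'(t)|\le5Hw^2,\ |X''(t)|\le4Hw\}.$$
By (B5), the mean measure of $\Omega_1$ is at most $20Lw^3$. As $w\le Ch$, the mean number of intervals $[(k-1)h,kh]$ that contain a flat point is at most $Cw^2$. On each of them $\check X'$ is a polynomial of degree at most $p$. The mean number of isolated zeros of $\check X'$ at flat points is therefore at most $Cw^2$.

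The bound on $\Omega_1$ also shows that, for every $w\le1/4$, a flat point exists with probability at most $20Lw^2$. Letting $w\to0$, we see that $X'$ and $X''$ almost surely have no common zero. Thus $X'$ has finitely many zeros, and those in $(0,1)$ are sign changes.

We count the flat zeros of $X'$ in $(0,1)$ by Kac's argument (Azaïs & Wschebor, 2009, Chapter 3). For small $u$, they lie in disjoint intervals of length at least $2u/(3w)$ on which $|X'|\le uH$ and $|X''|\le3Hw$. By Fatou's lemma and (B5), their mean number is at most
$$\liminf_{u\to0}\frac{3w}{2u}\cdot3Luw=\frac92Lw^2.$$

Now consider the connected components of $\Omega$, which contain all zeros of both functions. Suppose first that a component has a point where $|X''|\le Hw$. For any $t$ in the component, let $s$ be the nearest such point in it. Then $X''$ has constant sign strictly between $s$ and $t$, so
$$X''(t)^2\le X''(s)^2+2H|X'(t)-X'(s)|\le5H^2w^2.$$
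Every point of the component is thus flat, and its zeros have been counted above.

On any other component, $X'$ and $\check X'$ are strictly monotone. If the component avoids $\{0,1\}$, then $X'$ takes the values $\pm Hw^2$ at its two ends, and each function has exactly one zero in it. If it meets $\{0,1\}$, each function has at most one zero in it. By (B5), $\Omega$ meets $\{0,1\}$ with probability at most $2Lw^2$.

Adding these contributions for $X$ and $Y$, and using $Z=Z_X+Z_Y$, gives $\mathbb E|\check Z_1-Z_1|\le Cw^2\le C\delta^p$.

When $\delta=o(n^{-1/(2p)})$, both error bounds are $o(n^{-1/2})$. The derivatives have finitely many zeros, so $\widehat R_1\to R_1$ almost surely. In case (c), Lemma S2 gives $\widehat Z_1\to Z_1$ with $0\le\widehat Z_1\le Z_1$. By dominated convergence the variance estimators are consistent, and the normal limits follow.

(d) Let $\tau$ be uniform on $[1/2,3/2]$. For $a\in\{0,(2\pi)^{-p}/2\}$, set
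$$\psi(x)=x+a\delta^p\cos(2\pi x/\delta),\qquad X(t)=\int_0^t\psi(s-\tau)\,\mathrm ds,\qquad Y(t)=t.$$
The cosine integrates to zero over each grid cell, so the data do not depend on $a$.

We have $1/2\le\psi'\le3/2$ and $|\psi^{(r)}|\le1/2$ for $2\le r\le p$. With $H=2$, the probability in (B5) is at most $8u\,\mathbf 1\{v\ge1/4\}\le32uv$. For $Y$ it is zero with $H=1/2$.

The unique zero of $\psi$ is $-x_0$, where $2a\delta^p/3\le x_0\le2a\delta^p$. Hence $\zeta=1/2+x_0$ and $\rho=1-2\,\mathbb E\min(\tau-x_0,1)$. Both differ by at least $c\delta^p$ between the two values of $a$. ∎

*Verification of (B5) for Gaussian processes.* Let $H=1+\max_{2\le r\le p+1}\|X^{(r)}\|_\infty$ and $V_t=(X'(t),X''(t))$. By Fernique's theorem, the $C^{p+1}$ norm of $X$ has a finite second moment. By continuity, the covariance matrices of $V_t$ are uniformly non-degenerate. Regressing $X$ on $V_t$ therefore gives
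$$H\le b\{|X'(t)|+|X''(t)|\}+H_t,$$
where $b$ is a constant, $H_t$ is independent of $V_t$, and $\sup_t\mathbb E(H_t^2)<\infty$.

If $u,v\le1/(4b)$, the event in (B5) forces $H\le2H_t$. Its probability is then $O(uv)$, because $V_t$ has a bounded density. If only $u\le1/(4b)$, the event forces $|X'(t)|\le2u\{b|X''(t)|+H_t\}$. The conditional density of $X'(t)$ given $X''(t)$ and $H_t$ is bounded, so the probability is $O(u)=O(uv)$. The case where only $v\le1/(4b)$ is symmetric. In the remaining case $uv$ is bounded below. ∎

## References

Azaïs J.-M., & Wschebor M. (2009). *Level sets and extrema of random processes and fields*. John Wiley & Sons.

Azaïs R., & Genadot A. (2017). Estimation of the average number of continuous crossings for non-stationary non-diffusion processes. arXiv:1703.10192.

Birgé L. (1999). Interval censoring: A nonasymptotic point of view. *Mathematical Methods of Statistics*, *8*, 285–298.

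Cai T. T., & Yuan M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *The Annals of Statistics*, *39*(5), 2330–2355.

Chen Y., Lin S.-C., Zhou Y., Carmichael O., Müller H.-G., & Wang J.-L. (2024). Gradient synchronization for multivariate functional data, with application to brain connectivity. *Journal of the Royal Statistical Society Series B: Statistical Methodology*, *86*(3), 694–713.

Dubin J., & Müller H.-G. (2005). Dynamical correlation for multivariate longitudinal data. *Journal of the American Statistical Association*, *100*(471), 872–881.

Giles M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, *56*(3), 607–617.

Groeneboom P., & Ketelaars T. (2011). Estimators for the interval censoring problem. *Electronic Journal of Statistics*, *5*, 1797–1845.

Leurgans S. E., Moyeed R. A., & Silverman B. W. (1993). Canonical correlation analysis when the data are curves. *Journal of the Royal Statistical Society: Series B*, *55*, 725–740.

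Neyman J. (1938). Contribution to the theory of sampling human populations. *Journal of the American Statistical Association*, *33*(201), 101–116.

Tsybakov A. B. (2009). *Introduction to nonparametric estimation*. Springer.
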